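\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ms}[1]{\mathsf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dec}{dec}

\begin{document}

\title{Compressed Robust PCA with Deterministic Sensing and without Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We study the exact recovery of an $n\times n$ matrix that is the sum of a rank-$r$ matrix and an $s$-sparse matrix, from linear measurements fixed in advance. We give two explicit designs with deterministic polynomial-time decoders. They need no incoherence and work over every sufficiently large field. The first recovers \emph{every} such sum from $O(nr+rs\log n)$ measurements. For $r\ge\log^2n$, an explicit design that improves on this by more than a factor of order $\log^2 n$ would give more rigid matrices than any known polynomial-time construction. The second design is for outliers with a Bernoulli support of density at most $c/r$ and arbitrary values. For $r\le n^{\delta(\epsilon)}$ it uses $(2+\epsilon)s+O_\epsilon(nr^{1+\epsilon}\log n)$ measurements, whereas $nr$ and about $2s$ are both necessary. Its measurements have the mask, shear and sum form of snapshot compressive imaging.
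\end{abstract}
\begin{IEEEkeywords}
Compressed robust principal component analysis, deterministic sensing, low rank, sparsity, matrix rigidity.
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}
\IEEEPARstart{M}{any} data matrices consist of a low-rank background and a few gross deviations from it. Examples are a video with moving objects and a spectral image with anomalous pixels. Cand\`es \textit{et al.} \cite{clmw} and Chandrasekaran \textit{et al.} \cite{cspw} showed that convex optimization separates the two parts when the whole matrix is seen and the background is \emph{incoherent}. This task is Robust Principal Component Analysis (RPCA). With rank $r$ and $s$ outliers, an $n\times n$ matrix has only $O(nr+s)$ degrees of freedom, so far fewer than $n^2$ measurements should suffice. Waters \textit{et al.} \cite{sparcs} proposed a greedy method for this compressed problem. Wright \textit{et al.} \cite{cpcp} and Tanner and Vary \cite{tv} proved recovery at that rate, up to logarithms, for incoherent matrices and \emph{random} measurements.

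A physical instrument, such as a snapshot compressive imager \cite{sci}, applies one fixed operator to every scene. For this reason Wang \cite{wang} asked for a theory of compressed RPCA under \emph{deterministic} sensing, and studied fixed sets of entries with Bernoulli outliers. That work uses the isomerism and relative well-conditionedness of Liu \textit{et al.} \cite{liu}, together with incoherence and a restricted approximate $\infty$-isometry property. These conditions depend on the unknown matrix, and they ask that over three quarters of the energy of each row and column be observed. Ganesh \textit{et al.} \cite{gmwm} treated fixed measurement subspaces of small codimension, also under incoherence. Neither result names an operator that compresses substantially and serves all low-rank matrices.

For each part alone, such operators are known. Prony's method recovers every $s$-sparse vector from $2s$ explicit measurements. Forbes and Shpilka \cite{fs} recover every rank-$r$ matrix from $4nr$ explicit measurements, with a code that also appears in the work of Roth \cite{roth}. Treating the outliers as extra rank costs $O(n(r+s))$ measurements, which is no compression once there is one outlier per row. We know of no published explicit design with an efficient decoder that compresses all sums beyond this point. One reason for the difficulty is the link between RPCA and Valiant's matrix rigidity problem \cite{valiant}, which is discussed in \cite{cspw,ttv}.

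This paper gives such designs. For arbitrary outliers, $O(nr+rs\log n)$ explicit measurements suffice. This is optimal in order when $s\le n/\log n$. For larger $s$ it is within $O(\log^2n)$ of what can be done without progress on rigidity. For outliers with a Bernoulli support, as in \cite{wang}, and density at most $c/r$, we replace the product $rs$ by $2s$ plus an extra term. For ranks up to a small power of $n$, the costs of the two parts then essentially add. The low-rank part and the outlier values may be chosen after the support is drawn. Like \cite{fs}, our results concern exact data.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:form} describes the model. Section~\ref{sec:main} states the theorems and reduces them to four lemmas, which Section~\ref{sec:proofs} proves. Section~\ref{sec:concl} lists what remains open.

\section{Notations}\label{sec:notation}
Matrices and vectors are bold, index sets are sans-serif, and linear spaces and maps are calligraphic. We put $[n]=\{1,\dots,n\}$. The $i$-th row of $\bs X$, written as a column vector, is $\bs x_i$, and $\bs X_{\ms G,\ms J}$ is a submatrix. The symbol $\|\cdot\|_0$ counts nonzero entries, $\|\cdot\|$ is the operator norm of a real matrix, and $\odot$ is the entrywise product. We write $\ms W\sim Ber(\rho)$ when each element of $[n]^2$ belongs to $\ms W$ independently with probability $\rho$.

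The $d$-th \emph{antidiagonal} of a matrix consists of the positions $(i,j)$ with $i+j=d$. A matrix has \emph{type} $(q,a)$ if it is the sum of a matrix of rank at most $q$ and a matrix with at most $a$ nonzero rows. Logarithms are to base $2$, and $C$ denotes absolute constants.

\section{Problem Formulation}\label{sec:form}
Let $n\ge2$ and $1\le r\le n$. The unknown is
$$\bs Y=\bs L+\bs S\in\F^{n\times n},\qquad \rank\bs L\le r,$$
with $\bs S$ sparse. We seek a linear map $\mc A:\F^{n\times n}\to\F^m$ that depends only on the size parameters, and a decoder that computes $\bs Y$ from $\mc A[\bs Y]$. General linear forms are needed here. Sampling cannot omit even one entry, because a single entry is a matrix of rank one.

\textbf{The field:} We assume that $\F$ has a given element $\gamma\neq0$ whose multiplicative order is infinite or at least $100n^2$. Over $\mathbb Q$ or $\mathbb R$ one may take $\gamma=2$, and over $\mathbb C$ a root of unity. A small finite field can be replaced by an extension of degree $O(\log n)$, which multiplies $m$ by that degree.

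\textbf{Computation:} All algorithms are deterministic. Polynomial time means polynomially many operations and zero tests in $\F$, and polynomially many bit operations. A map is \emph{explicit} if its coefficients are computable in polynomial time. Numerical parameters such as $\rho$ are rational and known to the decoder.

\textbf{The outliers:} In the \emph{worst-case model} we assume only $\|\bs S\|_0\le s$, where $1\le s\le n^2$. In the \emph{Bernoulli model}, $\bs S$ is supported in $\ms W\sim Ber(\rho)$ and we write $s=\rho n^2$. The values of the outliers are arbitrary in both models.

\textbf{Separating the two parts:} Without incoherence, $\bs Y$ does not determine $(\bs L,\bs S)$, so $\bs Y$ is the right target. Once it is known, every guarantee for fully observed RPCA applies. For instance, under the hypotheses of \cite{clmw}, principal component pursuit applied to our output returns $\bs L$ and all of $\bs S$.

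\section{Exact Identifiability Theories}\label{sec:main}
\subsection{Moments and Antidiagonal Sums}
The designs have two components. The first is the Vandermonde matrix
$$\bs H_B=(\gamma^{bj})_{0\le b<B,\ j\in[n]},$$
where $B$ may exceed $n$. The matrix $\bs H_n$ is invertible. The second component comes from \cite{roth,fs}.

\begin{definition}[Antidiagonal sums]
The first $k$ sums of a matrix $\bs X$ on antidiagonal $d$ are
\begin{equation}\label{eq:sums}
\sum_{i+j=d}\gamma^{bj}X_{ij},\qquad 0\le b<k.
\end{equation}
We write $\mc D_k[\bs X]$ for the list of these sums over all $d$.
\end{definition}
\noindent
Prony's method computes in polynomial time any antidiagonal with at most $k/2$ nonzero entries from its first $k$ sums, provided the $\gamma^j$ are distinct \cite[Sec.~7.1]{fs}.

If the rows of $\bs X$ are spectral bands and its columns are pixels, then each $b$ in \eqref{eq:sums} is one coded-aperture snapshot. Pixel $j$ is weighted by $\gamma^{bj}$, band $i$ is shifted by $i$, and the bands are added.

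\subsection{Main Theorems}
\begin{theorem}[Worst-case outliers]\label{th:worst}
There is an explicit map $\mc A$ with
$$m\le C\Big(nr+rs\log\Big(2+\frac{n^2}{rs}\Big)\Big)$$
measurements, and a polynomial-time decoder that recovers $\bs Y=\bs L+\bs S$ from $\mc A[\bs Y]$ whenever $\rank\bs L\le r$ and $\|\bs S\|_0\le s$.
\end{theorem}

In the Bernoulli model, we say that a decoder \emph{succeeds on} $\ms W$ if it recovers $\bs L+\bs S$ for every $\bs L$ of rank at most $r$ and every $\bs S$ supported in $\ms W$. The decoder is not told $\ms W$.

\begin{theorem}[Bernoulli outliers]\label{th:random}
Let $\rho\le10^{-5}/r$, $s=\rho n^2$ and $\ms W\sim Ber(\rho)$. In each case below there is an explicit list of $m$ antidiagonal sums, and a polynomial-time decoder that succeeds on $\ms W$ with the stated probability.
\begin{enumerate}
\item[(a)] For every $r$,
$$m\le 2s+Cr\sqrt{n(n+s)}\,\log^2n,$$
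with probability at least $1-n^{-10}$.
\item[(b)] For each fixed $\epsilon\in(0,1)$ there are $\delta,C_\epsilon>0$ such that, for $r\le n^\delta$,
$$m\le(2+\epsilon)s+C_\epsilon\, nr^{1+\epsilon}\log n,$$
with probability at least $1-C_\epsilon n^{-1/2}$.
\end{enumerate}
\end{theorem}

The next statement is elementary. It shows how little room the two theorems leave.

\begin{theorem}[Limits]\label{th:limits}
Let $\mc A:\F^{n\times n}\to\F^m$ be linear.
\begin{enumerate}
\item[(a)] If $\mc A$ is injective on matrices of rank at most $r$, then $m\ge nr$.
\item[(b)] If some decoder succeeds on $\ms W\sim Ber(\rho)$ with probability at least $1/2$, then $m\ge(2-\rho)s-5\sqrt s$.
\item[(c)] Suppose $m<n^2$ and $\mc A$ is injective on the worst-case model. Put $k=\lfloor\sqrt m\rfloor+1$. Then Gaussian elimination on $\mc A$ produces a $k\times k$ matrix whose rank exceeds $r$ after any change of at most $s$ entries.
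\end{enumerate}
\end{theorem}

Thus the count in Theorem~\ref{th:random}(a) is optimal up to a factor $1+o(1)$ when $\rho\to0$ and $\rho n\gg r^2\log^4n$. In that range an arbitrary low-rank background is asymptotically free.

For $r\ge\log^2k$, the best polynomial-time constructions that we know give $k\times k$ matrices whose rank stays above $r$ under $\Omega((k^2/r)\log(k/r))$ changes \cite{friedman,sss}. By (c), any explicit worst-case design with $m<n^2$ and $m=o(rs/\log n)$ would improve on them, however slow its decoder.

\subsection{Proof Architecture of the Main Theorems}
Neither decoder tries to identify $\bs L$. Each predicts the next block of data from what it already knows, and spends measurements only on correcting the prediction. The lemmas are proved in Section~\ref{sec:proofs}.

\subsubsection{Worst-case outliers}
The first lemma predicts most rows of $\bs S$, up to a low-rank error, from a few moments of each row.

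\begin{lemma}\label{le:predict}
Let $q,\tau\ge1$ be integers with $B=40q\tau\le n$, and let $\|\bs S\|_0\le s$. From any $\bs Z$ with $\rank(\bs Z-\bs S\bs H_B^T)\le q$, one can compute in polynomial time a matrix $\bs P$ such that $\bs S-\bs P$ has type $(3q,3s/\tau)$.
\end{lemma}

The second lemma repairs the remaining rows, again up to a low-rank error, without knowing which rows they are.

\begin{lemma}\label{le:repair}
Let $q,a\ge1$ be integers with $a+q\le16n^2$. Let $\bs X$ have $n$ rows, at most $2n$ columns, and type $(q,a)$. From $\bs H_{8(a+q)}\bs X$ one can compute in polynomial time a matrix $\widetilde{\bs X}$ with $\rank(\bs X-\widetilde{\bs X})\le3q$.
\end{lemma}

We also use that a matrix of rank at most $q$ can be recovered from its image under $\mc D_{4q}$ (Proposition~\ref{pr:fs}).

\begin{proof}[Proof of Theorem~\ref{th:worst}]
For $t\ge0$ put
\begin{align*}
\tau_t&=2^t\lceil s/n\rceil,& B_t&=160r\tau_t,\\
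a_t&=\lceil3s/\tau_t\rceil,& \bs Y_t&=\bs Y\bs H_{B_t}^T.
\end{align*}
Let $T$ be the least $t$ with $B_t\ge n$. The measurements are $\bs Y_0$, $\mc D_{12r}[\bs Y]$ and, for $0\le t<T$,
\begin{equation}\label{eq:design}
\bs H_{8(a_t+13r)}\bs Y_{t+1},\qquad
\mc D_{156r}\big[\bs H_{8(s+r)}\bs Y_{t+1}\big].
\end{equation}
The first two lists have $O(nr+rs)$ entries, and each list in \eqref{eq:design} has $O(rs+rB_t)$. Since $\sum_{t<T}B_t\le2n$ and $T\le\log(2+n^2/(rs))$, the total is as claimed.

The decoder computes matrices $\bs Z_t$ with
\begin{equation}\label{eq:invariant}
\rank(\bs Z_t-\bs Y_t)\le3r,
\end{equation}
starting from $\bs Z_0=\bs Y_0$. For $t<T$ it takes three steps.

\emph{Predict.} By \eqref{eq:invariant}, $\rank(\bs Z_t-\bs S\bs H_{B_t}^T)\le4r$. Lemma~\ref{le:predict}, with $q=4r$ and $\tau=\tau_t$, gives $\bs P$ such that $\bs Y-\bs P$ has type $(13r,a_t)$.

\emph{Repair.} The matrix $\bs Y_{t+1}-\bs P\bs H_{B_{t+1}}^T$ also has this type. Lemma~\ref{le:repair} and the first list in \eqref{eq:design} give $\bs Z'$ with $\rank(\bs Y_{t+1}-\bs Z')\le39r$.

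\emph{Reset the rank.} Proposition~\ref{pr:fs} and the second list give $\bs H_{8(s+r)}(\bs Y_{t+1}-\bs Z')$, and hence $\bs H_{8(s+r)}\bs Y_{t+1}$. As $\bs Y_{t+1}$ has type $(r,s)$, Lemma~\ref{le:repair} gives $\bs Z_{t+1}$ satisfying \eqref{eq:invariant}.

The first $n$ columns of $\bs Z_T$ give $\bs Y\bs H_n^T$, and hence $\bs Y$, up to an error of rank at most $3r$. Proposition~\ref{pr:fs} and $\mc D_{12r}[\bs Y]$ remove this error.
\end{proof}

\subsubsection{Bernoulli outliers}
Here we recover $\bs Y$ one antidiagonal at a time. After reversing the order of the columns, the task is to predict the diagonal of a square matrix from its strict upper triangle. The next lemma makes a first, coarse fit.

\begin{lemma}\label{le:fit}
Let $\bs Y=\bs L+\bs S\in\F^{N\times N}$, where $\rank\bs L\le r$ and $\bs S$ is strictly upper triangular with $\|\bs S\|_0\le h$. Let $\tau\in[N]$. There are a matrix $\bs P$ of rank at most $2r$ and a set $\ms B\subseteq[N]$ with $|\ms B|\le3h/\tau+10r\tau$, such that
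$$P_{ij}=L_{ij}\quad\text{for all } i<j \text{ with } i,j\notin\ms B.$$
The entries $P_{ij}$ with $i\le j$ can be computed in polynomial time from the entries $Y_{ij}$ with $i<j$.
\end{lemma}

The set $\ms B$ is not known to the decoder, and it is too large to be paid for by measurements. It can hide small blocks of $\bs L$ that the fit has mistaken for outliers. Many wrong predictions, however, force a dense patch in the residual, and true outliers do not form dense patches. We locate these patches and fit again inside them. Either of the following properties makes that efficient.

\begin{definition}
A set $\ms W\subseteq[n]^2$ is \emph{$(\rho,\lambda)$-spectral} if, for every $d$, the real matrix with entries $1_{\ms W}(i,j)-\rho$ for $i+j<d$ and $0$ elsewhere has operator norm at most $\lambda$.

A graph is \emph{$\ell$-tree-like} if no subgraph with at most $4\ell+1$ vertices has more edges than vertices. We regard $\ms W$ as a bipartite graph between rows and columns.
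\end{definition}

\begin{lemma}\label{le:zoom}
Let $\rank\bs L\le r$ and let $\bs S$ be supported in $\ms W$. Assume one of the following.
\begin{enumerate}
\item[(i)] $\ms W$ is $(\rho,\lambda)$-spectral with $\rho\le10^{-5}/r$ and $\lambda\ge1$. Put $N_0=2\cdot10^5r\lambda$.
\item[(ii)] $\ms W$ is $\ell$-tree-like for a fixed integer $\ell\ge2$. Put $N_0=(2\cdot10^5\ell^2r)^{\ell/(\ell-1)}$.
\end{enumerate}
Then, from the entries $Y_{ij}$ with $i+j<d$, one can compute in polynomial time a vector that differs from antidiagonal $d$ of $\bs L$ in at most $N_0(1+\log n)$ places.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:random}]
Suppose that Lemma~\ref{le:zoom} applies and that $\ms W$ has at most $t_d$ points on antidiagonal $d$, for every $d$. On that antidiagonal, measure the first
$$k_d=2\lceil t_d+N_0(1+\log n)\rceil$$
sums. If the earlier antidiagonals of $\bs Y$ are known, the lemma predicts the $d$-th one with at most $k_d/2$ mistakes. Prony's method, applied to the difference, corrects them. By induction on $d$, the decoder succeeds on $\ms W$.

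It remains to choose the parameters. Let $n_d$ be the length of antidiagonal $d$, so that $\sum_d\rho n_d=s$.

(a) The matrix Bernstein inequality \cite{tropp} applies to each matrix in the spectral condition. Its independent centered summands have norm at most $1$, and its variance parameter is at most $\rho n$. Hence its norm exceeds $\lambda$ with probability at most
$$2n\exp\Big(-\frac{\l^{}\!\!\!\!\phantom{l}\lambda^2/2}{\rho n+\lambda/3}\Big).$$
By the scalar Bernstein inequality, the same bound covers the event that antidiagonal $d$ has more than $t_d=\rho n_d+\lambda$ points of $\ms W$. Take $\lambda=\lceil C\sqrt{\rho n+1}\log n\rceil$ and a union bound over $d$. With probability at least $1-n^{-10}$, case (i) applies with these $t_d$. The total is $m=2s+O(nr\lambda\log n)$, as claimed.

(b) Put $\ell=1+\lceil1/\epsilon\rceil$ and $\delta=1/(24\ell+12)$. Bounded $n$ is absorbed into $C_\epsilon$. If $\rho n\ge n^{3\delta}$, the second term in (a) is $O(sn^{-\delta/2}\log^2n)$, which is at most $\epsilon s$ for large $n$.

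If $\rho n<n^{3\delta}$, then $\ms W$ fails to be $\ell$-tree-like with probability at most
$$\sum_{v\le4\ell+1}(2n)^vv^{2v+2}\rho^{v+1}=O_\ell\big(n^{3\delta(4\ell+2)-1}\big),$$
which is $O_\ell(n^{-1/2})$. Chernoff's bound permits $t_d=(1+\epsilon/2)\rho n_d+O_\epsilon(\log n)$ for all $d$, with probability at least $1-n^{-10}$. Case (ii) has $N_0=O_\epsilon(r^{1+\epsilon})$, and summing the $k_d$ finishes the proof.
\end{proof}

This proof uses the weights $\gamma^{bj}$ only to recover sparse vectors. Any other exact sparse recovery scheme, such as one with binary masks, can be substituted at its own measurement cost.

\section{Mathematical Proofs}\label{sec:proofs}
\subsection{Preparation Theories}
We begin with the outlier-free case, which is due to Forbes and Shpilka \cite{fs}. A short proof, with a weaker constant, is included for completeness.

\begin{proposition}\label{pr:fs}
A matrix $\bs X$ of rank at most $q$ with at most $2n$ columns can be computed from $\mc D_{4q}[\bs X]$ in time polynomial in $q$ and its size.
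\end{proposition}
\begin{proof}
Suppose the antidiagonals before $d$ are known, and let $i+j=d$. Look for a combination of the rows above $i$ that agrees with row $i$ on the columns before $j$. If there is one, predict $X_{ij}$ by its $j$-th entry. Otherwise predict $0$.

The combination exists if row $i$ of $\bs X$ is in the span of the earlier rows. The prediction is then correct if column $j$ is in the span of the earlier columns. At most $q$ rows and $q$ columns are exceptions. So there are at most $2q$ mistakes, and Prony's method corrects them.
\end{proof}

Next we need a measure of sparsity that can be read from moments. Let $\beta\ge2$ be even, and index $\F^{2\beta}$ from $0$. For $0\le a\le\beta$ define the window
$$\mc T_a\bs x=(x_a,\dots,x_{a+\beta-1})\in\F^\beta.$$
For $\ms R\subseteq\F^{2\beta}$, let $\langle\ms R\rangle$ be the span of all windows of all members of $\ms R$. We call its dimension the \emph{width} of $\ms R$. Taking the linear span of $\ms R$ does not change the width.

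Every window of $\bs H_{2\beta}\bs u$ is a combination of the columns of $\bs H_\beta$ indexed by the support of $\bs u$. Therefore, for $\ms A\subseteq[n]$,
\begin{equation}\label{eq:width}
\dim\big\langle\{\bs H_{2\beta}\bs u:\ \operatorname{supp}\bs u\subseteq\ms A\}\big\rangle\le|\ms A|.
\end{equation}

\begin{proposition}\label{pr:dec}
There is a partial map $\dec:\F^{2\beta}\to\F^n$ with two properties. On every subspace of width at most $\beta/2$, it is defined, linear, and computable in time polynomial in $n$ and $\beta$. Also $\dec(\bs H_{2\beta}\bs u)=\bs u$ whenever $\|\bs u\|_0\le\beta/2$.
\end{proposition}
\begin{proof}
Call an infinite sequence a \emph{continuation} of $\bs x$ if it shares its first $\beta$ terms with $\bs x$ and obeys a monic linear recurrence of order at most $\beta/2$. The difference of two continuations obeys the product recurrence, of order at most $\beta$, and starts with $\beta$ zeros. So a continuation is unique. When it exists, let $\dec(\bs x)$ be $\bs H_n^{-1}$ applied to its first $n$ terms.

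Suppose $\mc R$ has width at most $\beta/2$. Some nonzero vector $\bs f$, supported on $\{0,\dots,\beta/2\}$, annihilates $\langle\mc R\rangle$. Scale its last nonzero entry to $1$. Then $\sum_bf_bx_{a+b}=0$ for all $\bs x\in\mc R$ and $0\le a\le\beta$. This one recurrence continues every $\bs x\in\mc R$, and does so linearly.

Finally, the sequence $(\sum_ju_j\gamma^{bj})_{b\ge0}$ obeys the recurrence with polynomial $\prod_{u_j\ne0}(z-\gamma^j)$. This gives the second property.
\end{proof}

To find subspaces of small width we use an observation of Flanders \cite{flanders} on matrix spaces. Bl\"aser \textit{et al.} \cite{bjp} use greedy rank increase in a similar way.

A \emph{multiplier} is a tuple $\Phi=(\Phi_1,\dots,\Phi_\tau)$ of linear combinations of the $\mc T_a$. For a family $(\bs z_g)_{g\in\ms G}$ in $\F^{2\beta}$, define
$$\mc M_{\ms G}:\F^{\ms G\times[\tau]}\to\F^\beta,\qquad
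\bs c\mapsto\sum_{g,e}c_{g,e}\,\Phi_e\bs z_g.$$
Suppose $\bs z_g=\bs v_g+\bs\sigma_g$, with all $\bs v_g$ in a space $\mc V$ of dimension at most $q$. Then the image lies in $\sum_e\Phi_e\mc V+\langle\{\bs\sigma_g\}\rangle$. So, for every multiplier,
\begin{equation}\label{eq:rankM}
\rank\mc M_{\ms G}\le q\tau+\dim\langle\{\bs\sigma_g:g\in\ms G\}\rangle.
\end{equation}
We say that $\Phi$ is \emph{saturated} for the family if
\begin{equation}\label{eq:sat}
\Big\langle\sum_{g}c_{g,e}\bs z_g\Big\rangle\subseteq\im\mc M_{\ms G}
\end{equation}
for all $\bs c\in\ker\mc M_{\ms G}$ and all $e\in[\tau]$.

\begin{proposition}\label{pr:sat}
Consider a list of families whose maps $\mc M_{\ms G}$ have total rank at most $32n^2$ for every multiplier. From any multiplier one can compute one that is saturated for all the families, without decreasing any of the ranks. The time is polynomial in $n$ and the input size.
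\end{proposition}
\begin{proof}
Condition \eqref{eq:sat} can be checked on a basis of the kernel. Suppose it fails for a family with map $\mc M$ of rank $k$, at some $\bs c$, $e$ and window $a$. Replacing $\Phi_e$ by $\Phi_e+\xi\mc T_a$ changes $\mc M$ to $\mc M+\xi\mc N$, where $\mc M\bs c=\bs 0$ and $\mc N\bs c\notin\im\mc M$.

Choose bases in which $\mc M$ is a $k\times k$ identity block bordered by zeros. Then $\mc N$ has a nonzero entry outside the first $k$ rows and the first $k$ columns. The corresponding minor of $\mc M+\xi\mc N$ of order $k+1$ has a nonzero coefficient of $\xi$. So the rank increases for all but at most $k+1$ values of $\xi$.

For any other family, of rank $k'$, a nonzero minor shows that the rank drops for at most $k'$ values. Hence one of the first $32n^2+2$ powers of $\gamma$ raises the first rank and lowers none. There are at most $32n^2$ such updates.
\end{proof}

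When entries rather than moments are available, matroid union plays the same role. The use of submodular minimization to find a subspace that contains most of a set of points goes back at least to Hardt and Moitra \cite{hm}. For a matrix $\bs Y$, a row set $\ms G$ and a column set $\ms J$, put
\begin{equation}\label{eq:F}
F(\ms G,\ms J)=\min_{\ms A\subseteq\ms J}\big(|\ms A|+\tau\rank\bs Y_{\ms G,\ms J\setminus\ms A}\big).
\end{equation}
The matroid union theorem states that $F(\ms G,\ms J)$ is the largest total size of $\tau$ disjoint sets of columns of $\bs Y_{\ms G,\ms J}$, each linearly independent. Edmonds' algorithm finds the value and a minimizer with polynomially many rank computations \cite[Ch.~42]{schrijver}.

Let $\bs\xi_1,\dots,\bs\xi_\tau$ be vectors of distinct indeterminates. Let $\mc W(\ms G)$ be the span, over the field of rational functions, of the $\bs\xi_e\odot\bs y_g$ with $g\in\ms G$ and $e\in[\tau]$. These spaces are used only in the analysis.

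\begin{proposition}\label{pr:union}
The projection of $\mc W(\ms G)$ onto the coordinates $\ms J$ has dimension $F(\ms G,\ms J)$. It contains every vector supported on a minimizer $\ms A$ of \eqref{eq:F}.
\end{proposition}
\begin{proof}
Substituting for the $\bs\xi_e$ the indicators of the $\tau$ independent sets shows that the dimension is at least $F(\ms G,\ms J)$. Now project further onto $\ms J\setminus\ms A$. The image has dimension at most $\tau\rank\bs Y_{\ms G,\ms J\setminus\ms A}$, and the kernel has dimension at most $|\ms A|$. Both bounds must therefore be equalities.
\end{proof}

The last fact is a form of the Moore bound.

\begin{proposition}\label{pr:moore}
For $\ell\ge2$ and $N\ge1$, an $\ell$-tree-like graph with at most $2N$ vertices has at most $8N^{1+1/\ell}$ edges.
\end{proposition}
\begin{proof}
In a subgraph of minimum degree $D\ge3$, grow a breadth-first tree to depth $\ell$. Two non-tree edges among its vertices, with the four paths to the root, would form a forbidden subgraph. So every vertex of depth less than $\ell$ has at least $D-2$ children, and $(D-2)^\ell\le2N$. Repeatedly deleting a vertex of minimum degree bounds the number of edges by $2N(2+(2N)^{1/\ell})\le8N^{1+1/\ell}$.
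\end{proof}

\subsection{Proofs of Lemmas \ref{le:predict}--\ref{le:zoom}}
\subsubsection{Proof of Lemma \ref{le:predict}}
\begin{proof}
Put $\beta=20q\tau$ and $\bs\sigma_i=\bs H_{2\beta}\bs s_i$. The rows of $\bs Z$ are $\bs z_i=\bs v_i+\bs\sigma_i$, where the $\bs v_i$ lie in a space $\mc V$ of dimension at most $q$.

\emph{Choosing reference rows.} We keep a set $\ms D$ of discarded rows, a set $\ms G$ of reference rows, and a multiplier for which $\mc M_{\ms G}$ is injective. Both sets start empty. Repeat the following steps.
\begin{enumerate}
\item Apply Proposition~\ref{pr:sat} to $\ms G$ and to all the families $\ms G\cup\{i\}$ with $i\notin\ms D\cup\ms G$. Their total rank is at most $(n+1)\beta\le n^2$.
\item If some $\mc M_{\ms G\cup\{i\}}$ is injective, add that $i$ to $\ms G$. Otherwise stop.
\item If $|\ms G|=2q$, move all of $\ms G$ into $\ms D$.
\end{enumerate}
Each row is added at most once, so the loop ends. By \eqref{eq:width} and \eqref{eq:rankM}, a discarded group satisfies
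$$2q\tau=\rank\mc M_{\ms G}\le q\tau+\sum_{g\in\ms G}\|\bs s_g\|_0.$$
It therefore contains at least $q\tau$ outliers, and so $|\ms D|\le2s/\tau$.

\emph{The prediction.} Fix the final $\ms G$ and the final multiplier, and put $\mc U_i=\spn\{\Phi_e\bs z_i:e\in[\tau]\}$. For $i\notin\ms D\cup\ms G$, take a nonzero $\bs c\in\ker\mc M_{\ms G\cup\{i\}}$. As $\mc M_{\ms G}$ is injective, some $c_{i,e}$ is nonzero. Dividing by it in \eqref{eq:sat} gives a vector
\begin{equation}\label{eq:xi}
\bs x_i\in\bs z_i+\spn\{\bs z_g\}_{g\in\ms G},\quad
\langle\bs x_i\rangle\subseteq\im\mc M_{\ms G}+\mc U_i.
\end{equation}
For $i\in\ms G$, the choice $\bs x_i=\bs 0$ satisfies \eqref{eq:xi}. Each $\bs x_i$ has width at most $2q\tau$. Set $\bs p_i=\dec(\bs x_i)$ for $i\notin\ms D$, and $\bs p_i=\bs 0$ for $i\in\ms D$.

\emph{The error has low rank.} Call $i$ \emph{light} if $i\notin\ms D$ and $\|\bs s_i\|_0\le\tau$. At most $3s/\tau$ rows are not light. For light $i$, the vector $\bs u_i=\bs x_i-\bs\sigma_i$ lies in $\mc V+\spn\{\bs z_g\}_{g\in\ms G}$. So some set $\ms I$ of at most $3q$ light rows gives a basis of the span of these vectors.

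Fix a light $i$, and consider the span of all $\bs x_k$ and $\bs\sigma_k$ with $k\in\ms I\cup\{i\}$. By \eqref{eq:width} and \eqref{eq:xi}, its width is at most
$$2q\tau+(3q+1)\cdot2\tau\le10q\tau=\beta/2.$$
Thus $\dec$ is linear on this span. If $\bs u_i=\sum_{k\in\ms I}\kappa_k\bs u_k$, then
$$\bs p_i-\bs s_i=\dec(\bs u_i)=\sum_{k\in\ms I}\kappa_k\dec(\bs u_k).$$
Hence the light rows of $\bs S-\bs P$ span at most $3q$ dimensions.
\end{proof}

\subsubsection{Proof of Lemma \ref{le:repair}}
\begin{proof}
Write $\bs X=\bs L'+\bs R$, where $\rank\bs L'\le q$ and $\bs R$ has at most $a$ nonzero rows. Let $n'$ be the number of columns, $\beta=4(a+q)$ and $\tau=\lceil a/q\rceil$. Take as the family the columns of $\bs H_{2\beta}\bs X$, with map $\mc M$. By \eqref{eq:width} and \eqref{eq:rankM},
$$\rank\mc M\le q\tau+a\le2q\tau\le\beta/2\le32n^2.$$
Compute a saturated multiplier.

Let $\mc K\subseteq\F^{n'}$ be spanned by the vectors $(c_{g,e})_{g\in[n']}$, for $\bs c\in\ker\mc M$ and $e\in[\tau]$. Since $\ker\mc M\subseteq\mc K^\tau$, we have $\tau\dim\mc K\ge\tau n'-2q\tau$. So $\mc K$ has codimension at most $2q$.

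By saturation, the space $\bs H_{2\beta}\bs X\mc K$ has width at most $\beta/2$. Proposition~\ref{pr:dec} lets us define a matrix by
$$\widetilde{\bs X}\bs k=\dec(\bs H_{2\beta}\bs X\bs k)\qquad(\bs k\in\mc K),$$
extended by zero on a complement of $\mc K$. If $\bs k\in\mc K\cap\ker\bs L'$, then $\bs X\bs k=\bs R\bs k$ has at most $a$ nonzero entries, so $\widetilde{\bs X}\bs k=\bs X\bs k$. This intersection has codimension at most $3q$.
\end{proof}

\subsubsection{Proof of Lemma \ref{le:fit}}
\begin{proof}
Put $\ms J_i=\{i+1,\dots,N\}$.

\emph{Choosing reference rows.} Start with $\ms D=\ms G=\emptyset$. Scan the rows $i\notin\ms D$ in increasing order, and add $i$ to $\ms G$ if
\begin{equation}\label{eq:add}
F(\ms G\cup\{i\},\ms J_i)=F(\ms G,\ms J_i)+\tau.
\end{equation}
The left side never exceeds the right side, and the test reads only the strict upper triangle. Whenever $|\ms G|$ reaches $2r$, move $\ms G$ into $\ms D$ and restart the scan.

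By Proposition~\ref{pr:union}, equation \eqref{eq:add} says that the $\tau$ vectors $\bs\xi_e\odot\bs y_i$ are independent modulo $\mc W(\ms G)$, even after projection onto $\ms J_i$. So each addition raises $\dim\mc W(\ms G)$ by $\tau$. A discarded group therefore satisfies
$$2r\tau=\dim\mc W(\ms G)\le r\tau+\sum_{g\in\ms G}\|\bs s_g\|_0,$$
and hence $|\ms D|\le2h/\tau$.

\emph{The fit.} Let $\ms G$ be the set produced by the last scan, and let $\ms G_i=\{g\in\ms G:g<i\}$. For $i\notin\ms D\cup\ms G$, take a minimizer $\ms A_i$ for $F(\ms G_i\cup\{i\},\ms J_i)$. On the columns $\ms J_i\setminus\ms A_i$, row $i$ lies in the span of the rows $\ms G_i$. Otherwise, using $\ms A_i$ in the definition of $F(\ms G_i,\ms J_i)$ would give \eqref{eq:add}.

Let $\bs p_i$ be a combination of the $\bs y_g$, $g\in\ms G_i$, that agrees with $\bs y_i$ on $\ms J_i\setminus\ms A_i$. Put $\bs p_i=\bs 0$ for $i\in\ms D\cup\ms G$. Then $\rank\bs P\le2r$. For $j\ge i$, the entry $P_{ij}$ is computable, because it involves only entries $Y_{gj}$ with $g<j$.

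\emph{The exceptional set.} Call $i$ \emph{light} if $i\notin\ms D\cup\ms G$ and $\|\bs s_i\|_0\le\tau$. At most $3h/\tau+2r$ rows are not light. Let $\ms I$ consist of the light $i$ for which row $i$ of $\bs L-\bs P$ is outside the span of the earlier light rows of $\bs L-\bs P$. Then $|\ms I|\le3r$.

Suppose $i$ is light, $i<j$ and $L_{ij}\ne P_{ij}$. Then $L_{kj}\ne P_{kj}$ for some $k\in\ms I$ with $k\le i$. As $j\in\ms J_k$, this forces $j\in\ms A_k\cup\operatorname{supp}\bs s_k$. The supports of the $\bs s_k$, $k\in\ms I$, contain at most $3r\tau$ indices in total.

It remains to count $\bigcup_{k\in\ms I}\ms A_k$. If $j\in\ms A_k$, Proposition~\ref{pr:union} gives a vector in $\mc W(\ms G\cup\ms I)$ that equals the $j$-th unit vector on $\ms J_k$. Its last nonzero coordinate is $j$. Vectors with distinct last nonzero coordinates are independent, so
$$\Big|\bigcup_{k\in\ms I}\ms A_k\Big|\le\dim\mc W(\ms G\cup\ms I)\le5r\tau.$$
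Let $\ms B$ consist of the rows that are not light and all the column indices just counted. Then $|\ms B|\le3h/\tau+2r+8r\tau$, as required.
\end{proof}

\subsubsection{Proof of Lemma \ref{le:zoom}}
\begin{proof}
Name the position $(i,d-i)$ by its row $i$. For a set $\ms Q$ of positions, consider the square matrix $(Y_{i,d-j})_{i,j\in\ms Q}$. Its diagonal lies on antidiagonal $d$, and its entries with $i<j$ are known. From now on we index $\bs Y$, $\bs L$, $\bs S$ and $\ms W$ in this way. A \emph{pair} means $(i,j)$ with $i<j$.

Put $K=20$ in case (i) and $K=10\ell$ in case (ii). In both cases $N_0\ge20Kr$, and every set $\ms Q$ of $N\ge N_0$ positions satisfies
\begin{equation}\label{eq:few}
\#\{\text{pairs of }\ms W\text{ within }\ms Q\}\le\frac{N^2}{240K^2r}.
\end{equation}
Indeed, the spectral condition bounds the left side by $\rho N^2/2+\lambda N\le10^{-5}N^2/r$ in case (i). In case (ii), Proposition~\ref{pr:moore} bounds it by $8N^{1+1/\ell}\le N^2/(25000\,\ell^2r)$.

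We start with all positions and work in rounds. A round receives a set $\ms Q$ of size $N\ge N_0$. It passes on a set $\ms Q'$ of size at most $N/2$, and makes final predictions on $\ms Q\setminus\ms Q'$.

\emph{Step 1: fit.} Apply Lemma~\ref{le:fit} on $\ms Q$, keeping only the strict upper triangle of $\bs S$. Take $\tau=\lfloor N/(20Kr)\rfloor\ge N/(40Kr)$. By \eqref{eq:few}, the resulting $\bs P$ has an exceptional set with $|\ms B|\le N/K$. Compute the residual set
$$\ms E=\{(i,j):\ i<j,\ P_{ij}\ne Y_{ij}\}.$$
Every pair of $\ms E$ with both ends outside $\ms B$ belongs to $\ms W$.

\emph{Step 2: find the dense patches.} We compute $\ms Q'$ with $|\ms Q'|\le N/2$ such that every $\ms M\subseteq\ms Q\setminus\ms Q'$ of size $\mu\ge N_0$ satisfies
\begin{equation}\label{eq:filter}
\#\{\text{pairs of }\ms E\text{ within }\ms M\}\le\frac{\mu^2}{10r}.
\end{equation}

In case (i) we use a convex program, in the spirit of spectral reweighting in robust statistics \cite{dkklms}. Let $\bs U$ be the strictly upper triangular matrix of ones on $\ms Q$. Find a strictly upper triangular real matrix $\bs X$ and a real vector $\bs w$, all with entries in $[0,2]$, such that
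\begin{equation}\label{eq:sdp}
\begin{gathered}
\|\bs X-\rho\bs U\|\le2\lambda,\qquad \sum_iw_i\le N/8,\\
X_{ij}+w_i+w_j\ge1\quad\text{for }(i,j)\in\ms E.
\end{gathered}
\end{equation}
The indicators of the pairs of $\ms W$ and of $\ms B$ are feasible. They stay feasible if each free entry of $\bs X$ is raised by at most $1/N$, and each $w_i$ by at most $1/20$. So the feasible set contains a ball of inverse polynomial radius, and the ellipsoid method finds a point of it in polynomial time \cite{gls}.

Put $\ms Q'=\{i:w_i\ge1/4\}$, which has size at most $N/2$. A pair of $\ms E$ with both ends outside $\ms Q'$ has $X_{ij}\ge1/2$. The left side of \eqref{eq:filter} is therefore at most
$$2\sum_{i,j\in\ms M}X_{ij}\le\rho\mu^2+4\lambda\mu\le\frac{\mu^2}{10r}.$$

In case (ii), view $(i,j)\in\ms E$ as an edge from the row of position $i$ to the column of position $j$. Start with $\ms Q'=\emptyset$. While the graph on the positions outside $\ms Q'$ has a forbidden subgraph, find one by exhaustive search and add the positions of its vertices to $\ms Q'$. Such a subgraph is not contained in $\ms W$, so each step removes a new element of $\ms B$. Hence $|\ms Q'|\le(4\ell+1)N/K\le N/2$. The remaining graph is $\ell$-tree-like, and Proposition~\ref{pr:moore} gives \eqref{eq:filter}.

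\emph{Step 3: predict.} For $i\in\ms Q\setminus\ms Q'$, output $P_{ii}$. Let $\ms M$ be the set of these $i$ with $P_{ii}\ne L_{ii}$, and suppose that $\mu=|\ms M|\ge N_0$. We use the familiar fact that a low-rank matrix with nonzero diagonal is dense (see, e.g., \cite{cpr}).

Join $i<j$ in $\ms M$ when $L_{ij}\ne P_{ij}$. An independent set of this graph indexes a lower triangular submatrix of $\bs L-\bs P$ with nonzero diagonal. It therefore has at most $3r$ vertices. By Tur\'an's theorem, the number of edges is at least
$$\frac\mu2\Big(\frac{\mu}{3r}-1\Big)\ge\frac{\mu^2}{7r}.$$
But each edge lies in $\ms W$ or in $\ms E$. By \eqref{eq:few} and \eqref{eq:filter}, there are fewer than $\mu^2/(7r)$ such pairs. This contradiction shows that the round makes fewer than $N_0$ mistakes.

After at most $\log n$ rounds, fewer than $N_0$ positions remain, and we predict $0$ for them. The total number of mistakes is at most $N_0(1+\log n)$.
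\end{proof}

\subsection{Proof of Theorem \ref{th:limits}}
\begin{proof}
(a) The matrices supported on the first $r$ rows form a space of dimension $nr$ on which $\mc A$ is injective.

(b) Draw $\ms W$ and $\ms W'$ independently. The decoder succeeds on both with probability at least $1/4$. The size of $\ms W\cup\ms W'$ has mean $(2-\rho)s$ and variance at most $2s$. By Chebyshev's inequality, it is at least $(2-\rho)s-5\sqrt s$ with probability at least $23/25$. Fix two sets for which both events hold.

A kernel element supported in $\ms W\cup\ms W'$ can be written as $\bs S-\bs S'$, with $\bs S$ supported in $\ms W$ and $\bs S'$ in $\ms W'$. These two matrices have the same measurements and both are recovered, so they are equal. Hence $m\ge|\ms W\cup\ms W'|$.

(c) Since $k\le n$ and $k^2>m$, elimination finds a nonzero kernel element supported on $[k]^2$. If it were within $s$ changes of a matrix of rank at most $r$, then $\mc A$ would fail to distinguish two members of the model, namely this matrix and $\bs 0$.
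\end{proof}

\section{Conclusions}\label{sec:concl}
One fixed, explicit operator can compress every low-rank-plus-sparse matrix, with a polynomial-time decoder and no condition on the singular vectors. For worst-case outliers our count comes within logarithmic factors of the barrier set by matrix rigidity. For Bernoulli outliers it is close to the information-theoretic minimum, and asymptotically equal to it when $r^2\log^4n\ll\rho n\ll n/r$.

Three questions remain. First, the decoders use exact arithmetic, and we prove no stability under dense noise. Second, Theorem~\ref{th:random} assumes $\rho\le c/r$, so it does not reach a constant outlier density at growing rank. Third, when $r$ is a large power of $n$ and $1\ll\rho n\ll r^2$, our upper and lower bounds can still differ by a factor of about $\sqrt r$.

\end{document}
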